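# The Optimal Loss for BL-WoLF-Learning Finite Families of Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A family of repeated zero-sum games is BL-WoLF-learnable if a player who knows only the family can keep its expected cumulative loss bounded against a fully informed opponent. The central lemma of Conitzer and Sandholm gives a sufficient condition for this, which must be verified family by family. We replace it with unconditional bounds and prove matching converses.

Suppose the learner has $m\ge 3$ actions and the family has $K$ games with deterministic payoffs in $[0,1]$. The optimal worst-case loss is $\Theta(m\log K/\log m)$ if the games share one value and $K\ge m$. It is $\Theta(sm\log(1+K/(sm)))$ if they have $s\ge2$ distinct values. We also find the leading constant for large $m$. For each individual family with a common value, with deterministic or stochastic payoffs, we show that a one-round quantity determines the optimal loss up to a factor $O(\log K)$ and an additive noise term. The logarithmic factor cannot be removed.

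## 1. Introduction

A player who does not know the payoffs of a repeated game has to pay to discover them. An opponent who does know them has a say in the price, because the opponent decides which parts of the game can be observed and how often. We would like to know how high that price can be driven when play never ends.

Conitzer and Sandholm (2003) formalized this question as *BL-WoLF-learnability*. Their general result is a lemma about strategies that proceed in epochs. If the expected loss per round in epoch $e$ is at most $c_e$ times the probability that the epoch ends, then the total expected loss is at most $\sum_e c_e$. The lemma does not say when such epochs exist, how small the sum can be made, or whether another strategy could do much better. They left open the characterization of the families that are learnable with a given loss.

Most work on this loss concerns its growth with the number of rounds $N$. Shimkin and Shwartz (1995; 1996) studied finite families with random payoffs, where the optimal growth is in general logarithmic. For arbitrary games, bounds of order $\sqrt N$, up to logarithms, appear in O'Donoghue et al. (2021). Polylogarithmic bounds were obtained for special cases by Maiti et al. (2023) and Ito et al. (2026), and in general by Y. Zhang (2026). Appel and Kosoy (2025) characterized growth at a sublinear power rate, using a version of the decision-estimation coefficient of Foster et al. (2021).

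That the loss is sometimes bounded is well understood. In bandit problems, knowledge of the optimal mean or other structure can suffice (Bubeck et al., 2013; Lattimore & Munos, 2014). For $K$ deterministic games, optimism in the style of Brafman and Tennenholtz (2002) gives loss at most $K-1$. Our subject is the optimal size of the bound.

The closest quantitative result we know is for a different problem. Filmus et al. (2024) study classification with $m$ labels, bandit feedback, and $K$ experts of which one is perfect. The optimal mistake bound is $\Theta(m\log K/\log m)$ for randomized learners and $\Theta(m\log(K/m)+m)$ for deterministic ones. Their learner sees the experts' advice before acting, and some pure action is always correct. Ours sees the opponent's action only afterwards and may need to mix. The difference matters: if deterministic games share a value and each has a pure maximin strategy, the loss is at most $m-1$ for every $K$. (Discard an action the first time it pays less than the value.) Our lower bounds use the same equal splitting of candidates as theirs, but need a new construction to realize it in a fixed simultaneous-move game.

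We prove three results.

* For finite families with deterministic payoffs, we determine the worst-case loss in terms of $m$ and the number of games at each value (Theorem 5). The number of opponent actions plays no role.
* For every finite family with a common value, a loss-to-information condition like that of the central lemma is sufficient and approximately necessary (Theorem 6).
* For stochastic payoffs and a common value, the worst-case loss is $\Theta(\kappa m\log K)$ for large $K$, where $\kappa$ measures the noise (Theorem 7).

Section 2 gives definitions and tools. Section 3 treats deterministic payoffs, and Section 4 treats families with a common value.

## 2. Basic definitions

### 2.1 The repeated game

Player 1, the learner, chooses one of $m$ rows. Player 2 simultaneously chooses one of finitely many columns. A *family* $F$ is a list of $K$ zero-sum games on these actions, with repetitions allowed.

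In game $k$, the pair $(i,j)$ gives player 1 a fresh random payoff in $[0,1]$. Its mean is $u_k(i,j)$, and its density with respect to a common measure is $f_k(\cdot\mid i,j)$. Payoffs are *deterministic* if they always equal their means. The value of game $k$ is $V_k$.

The game is fixed before play. Player 2 knows it and knows player 1's strategy. After each round, both players see both actions and the payoff. The *loss* in a round is $V_k$ minus the payoff, and may be negative.

**Definition 1** (Conitzer & Sandholm, 2003). $F$ is *BL-WoLF-learnable with loss $l$* if player 1 has a strategy whose expected loss over the first $N$ rounds is at most $l$, for all games in $F$, all opponents and all $N$. We write $L(F)$ for the infimum of such $l$.

We say that player 2 *settles* when he switches to a maximin strategy forever. Every later round then has nonnegative expected loss.

We write $H$ for entropy, $h$ for binary entropy and $\mathrm{KL}$ for relative entropy, all with natural logarithms. We put $\ln_+z=\max\{0,\ln z\}$.

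### 2.2 Two tools

We use the minimax theorem in the following form.

**Theorem 1 (Known).** *For a finite matrix $M(i,z)$, the following are equivalent: some distribution $x$ has $\sum_i x_iM(i,z)\le0$ for all $z$; and for every distribution $\mu$, some row $i$ has $E_{z\sim\mu}M(i,z)\le0$.*

Against any distribution $\nu$ on columns, each game $k$ has a row $i$ with $E_{j\sim\nu}u_k(i,j)\ge V_k$. Assigning each game of a set $S$ to one such row splits $S$ into sets $S_1,\dots,S_m$. We call this a *$\nu$-partition* of $S$.

The second tool is the central lemma in the standard form of a potential argument.

**Lemma 1.** *Fix a learning strategy. Suppose that for each game $k$ there is a nonnegative function $\Phi_k$ of player 1's history, initially at most $l$, with the following property. When the game is $k$, after any history and against any column, the expected loss in the next round is at most the expected decrease of $\Phi_k$. Then the strategy has loss at most $l$.*

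**Proof.** Sum the inequality over $N$ rounds and use $\Phi_k\ge0$. ∎

The epoch lemma is the case where $\Phi_k$ is the sum of the $c_e$ over the current and later epochs.

## 3. BL-WoLF-learnability with deterministic payoffs

Throughout this section, payoffs are deterministic and $m\ge3$.

### 3.1 Definition

**Definition 2.** Group the games of $F$ by value into classes $F_1,\dots,F_s$, from the highest value to the lowest. The *profile* of $F$ is $(K_1,\dots,K_s)$, where $K_v=|F_v|$. Let $L_m(K_1,\dots,K_s)$ be the supremum of $L(F)$ over families with $m$ rows and this profile.

Our bounds use the function
$$G_m(n)=\sum_{t=1}^n\frac1{\lceil t/m\rceil}=m\int_0^{n/m}\frac{dz}{\lceil z\rceil}.$$
From the integral form,
$$G_m(n)\le n,\qquad G_m(n)=\Theta\big(m\ln(1+n/m)\big),\qquad G_{m-2}(n)\ge(1-2/m)\,G_m(n).\tag{1}$$

### 3.2 Learning strategies

We begin with a single class. The proof compares loss with information, as in Russo and Van Roy (2016), and passes to a Bayesian problem by minimax duality, as in Bubeck et al. (2015). The difficulty is that player 2's column may be correlated with the game.

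Put $\alpha=m^{-1/3}$, $\theta=\frac{1-\alpha}{(1+\alpha)m}$, and
$$C_m=\max\Big\{\frac1{\theta\ln(1/\theta)},\ \frac{1+\alpha}{\alpha^2}\Big\}=(1+o(1))\frac m{\ln m}.$$

**Theorem 2.** *If all $K$ games of $F$ have the same value $V$, then $F$ is BL-WoLF-learnable with loss $C_m\ln K$.*

**Proof.** *One round.* Take any joint distribution of a game $k$ and a column $j$. Let $p$ and $\nu$ be its marginals, and let $p_j$ be the law of $k$ given $j$. Let $\bar u_{ij}$ and $H_{ij}$ be the mean and entropy of $u_k(i,j)$ under $p_j$. The expected loss of row $i$, and the expected decrease in the entropy of $k$ from playing it, are
$$r_i=V-E_{j\sim\nu}\bar u_{ij},\qquad I_i=E_{j\sim\nu}\big[\mathrm{KL}(p_j\|p)+H_{ij}\big].$$
We claim that some row has $r_i\le C_mI_i$.

Take a $\nu$-partition of $F$ and put $\pi_i=p(S_i)$. Call row $i$ *large* if $\pi_i\ge(1-\alpha)/m$. The large rows have total mass at least $\alpha$. By the definition of $S_i$,
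$$\pi_ir_i\le E_{j\sim\nu}\sum_{k\in S_i}p(k)\big(u_k(i,j)-\bar u_{ij}\big).\tag{2}$$

Fix $j$, and define the measure $e_j(k)=\max\{0,\ p(k)-(1+\alpha)p_j(k)\}$. The inequality $a^2\le(1+\alpha)b^2+(1+1/\alpha)(a-b)^2$ gives
$$e_j(F)\le(1+\tfrac1\alpha)\sum_k\big(\sqrt{p(k)}-\sqrt{p_j(k)}\big)^2\le(1+\tfrac1\alpha)\,\mathrm{KL}(p_j\|p).\tag{3}$$
We also need that, for $z\in[0,1]$,
$$(1-z)\min\{1,z/\theta\}\le\frac{h(z)}{\theta\ln(1/\theta)}\le C_mh(z).\tag{4}$$
For $z\le\theta$ this follows from $h(z)\ge z\ln(1/\theta)$. For $z\ge\theta$, concavity gives $h(z)\ge(1-z)h(\theta)\ge(1-z)\theta\ln(1/\theta)$.

Let $i$ be large. For $y\in[0,1]$ put $T=\{k:u_k(i,j)>y\}$ and $z=p_j(T)$. Then
$$\begin{aligned}\sum_{k\in S_i}p(k)\big(\mathbf 1[k\in T]-z\big)&\le(1-z)\,p(S_i\cap T)\\&\le(1-z)\min\{\pi_i,(1+\alpha)z\}+e_j(S_i)\\&\le C_m\pi_iH_{ij}+e_j(S_i).\end{aligned}$$
The last step uses $(1+\alpha)/\pi_i\le1/\theta$, inequality (4), and $h(z)\le H_{ij}$. Integrating over $y$ turns the left side into the sum over $S_i$ in (2). Adding over large rows and using (3),
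$$\sum_{i\text{ large}}\pi_ir_i\le E_{j\sim\nu}\Big[C_m\sum_{i\text{ large}}\pi_iH_{ij}+(1+\tfrac1\alpha)\mathrm{KL}(p_j\|p)\Big]\le C_m\sum_{i\text{ large}}\pi_iI_i.$$
This proves the claim.

*Many rounds.* Fix $N$ and a prior on pairs consisting of a game and a pure $N$-round strategy of player 2. In each round, player 1 applies the claim to the posterior law of the game and the next column. The expected entropy decreases add up to at most $\ln K$, so the expected loss is at most $C_m\ln K$.

The $N$-round interaction is a finite game with perfect recall. By the minimax theorem and Kuhn's theorem, a single behavior strategy achieves this bound against all games and opponents. It also achieves the bound for all shorter horizons, because player 2 could settle early.

There are countably many histories, so as $N\to\infty$ a subsequence of these strategies converges at every history. Expected loss over a fixed horizon is continuous under this convergence. The limit strategy therefore achieves the bound for every horizon. ∎

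The classes of higher value may have to be ruled out when the true game lies outside them. The next lemma bounds the cost of doing so.

**Lemma 2.** *Let $S\subseteq F$ consist of $n\ge1$ games of value $V$. Let $e(i,j,k)$ count the games of $S$ that differ from game $k$ at $(i,j)$. There is a mixed strategy $x$ such that, for all $k\in F$ and all $j$,*
$$V-\sum_ix_iu_k(i,j)\le\sum_ix_i\frac{e(i,j,k)}{\lceil n/m\rceil}.$$

**Proof.** Let $\mu$ be a distribution on pairs $(k,j)$, with column marginal $\nu$. Some part $S_i$ of a $\nu$-partition of $S$ has at least $\lceil n/m\rceil$ games. For each $g\in S_i$,
$$V-E_\mu u_k(i,j)\le E_\mu[u_g(i,j)-u_k(i,j)]\le P_\mu\big(u_g(i,j)\ne u_k(i,j)\big).$$
Averaging over $g\in S_i$ bounds the left side by $E_\mu e(i,j,k)/\lceil n/m\rceil$. Now apply Theorem 1. ∎

**Theorem 3.** *Every family with profile $(K_1,\dots,K_s)$ is BL-WoLF-learnable with loss*
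$$\sum_{v<s}G_m(K_v)+\min\{G_m(K_s)-1,\ C_m\ln K_s\}.$$

**Proof.** Call a game a *survivor* if it agrees with all payoffs seen so far. Let $n_v$ count the survivors in $F_v$. Player 1 applies Lemma 2 to the survivors of the highest class that has any. The true game always survives, so its value is at most the value of that class.

We have $G_m(n)-G_m(n-e)\ge e/\lceil n/m\rceil$. So Lemma 1 applies with the potential $\sum_vG_m(n_v)-1$, which gives the first bound in the minimum.

For the second, play in this way only until all survivors lie in $F_s$. The potential $\sum_{v<s}G_m(n_v)$ pays for these rounds. Then start the strategy of Theorem 2 for $F_s$. ∎

### 3.3 A central lemma for lower bounds

We now build games in which player 2 can repeatedly split the candidates into $d=m-1$ blocks and make player 1 guess the block of the true game. Rows $1,\dots,d$ are the guesses, and a wrong guess costs about 1. Row 0 loses slowly and reveals nothing.

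The obstacle is that each game needs one mixed strategy that is safe against all splits at once. We achieve this with small rewards that are the same in every game. They are negligible for an uninformed player, but they cover all the losses of a player who mixes in the right proportions.

A *cut* $B=(B_1,\dots,B_d)$ of $\{1,\dots,n\}$ is given by integers $0=e_0\le e_1\le\dots\le e_d=n$, with $B_i=\{e_{i-1}+1,\dots,e_i\}$.

**Lemma 3.** *Let $d\ge2$, $n\ge1$ and $\varepsilon,\omega\in(0,1)$. There exist $\delta\in(0,\omega]$, mixed strategies $x^1,\dots,x^n$ on rows $0,\dots,d$, and, for each cut $B$, a distribution $\nu_B$ on $\{1,\dots,d\}$ and numbers $a(i;B,j)$ for $0\le i\le d$ and $1\le j\le d$, such that:*

*(a) $-\delta\le a(0;B,j)\le2\varepsilon$, and $0\le a(i;B,j)\le2\varepsilon$ for $i\ge1$. Each $x^k$ has mass at most $\omega$ outside row 0.*

*(b) $\sum_ix^k_i\,a(i;B,j)\ge x^k_j\,\mathbf 1[k\notin B_j]$ for all $k$, $B$ and $j$.*

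*(c) Put $\bar a(i)=E_{j\sim\nu_B}a(i;B,j)$. Then $\bar a(0)\le-(1-d\varepsilon)\delta$. For $i\ge1$, we have $\bar a(i)\le2d\varepsilon\,\nu_B(i)$ and $\delta\le\omega\,\nu_B(i)$.*

**Proof.** For $1\le i\le d$ define
$$c_i=(2n)^{d-i},\qquad\beta_i=\frac\omega d\,\varepsilon^{(i-1)(2n+1)c_1},\qquad w_i(k)=\beta_i\varepsilon^{2kc_i},\qquad b_i=\beta_i\varepsilon^{(2e_i+1)c_i}.$$
Put $w_0(k)=b_0=1$, and let $x^k$ be proportional to $w(k)$. Note that $x^k$ does not depend on the cut.

Since $b_i\ge\beta_{i+1}\ge b_{i+1}$, we have $\omega/d\ge b_1\ge\dots\ge b_d$. Let $\delta=b_d$. This does not depend on the cut either, because $e_d=n$. Define
$$a(0;B,j)=-\delta+\varepsilon b_j,\qquad a(i;B,j)=\varepsilon\,\frac{\delta+b_j\mathbf 1[i<j]}{b_i}\quad(i\ge1).$$
Property (a) is immediate.

For (b), put $z_i=w_i(k)/b_i$. Thus $z_0=1$, and $z_i=\varepsilon^{c_i(2k-2e_i-1)}$ for $i\ge1$. We have
$$\sum_iw_i(k)\,a(i;B,j)=\delta\Big(\varepsilon\sum_{i\ge1}z_i-1\Big)+\varepsilon b_j\sum_{0\le i<j}z_i.$$
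Let $B_g$ be the block containing $k$. Then $z_g\ge\varepsilon^{-c_g}\ge1/\varepsilon$, so the first term is nonnegative. It remains to show that the second term is at least $w_j(k)=b_jz_j$ when $j\ne g$.

* If $j<g$, then $k>e_j$, so $z_j\le\varepsilon=\varepsilon z_0$.
* If $j>g$, then $(2n-1)c_j\le c_g-1$, so $z_j\le\varepsilon^{-(2n-1)c_j}\le\varepsilon^{1-c_g}\le\varepsilon z_g$.

For (c), put $W=\sum_{j=1}^d1/b_j$ and $\nu_B(j)=1/(b_jW)$. Then $1\le\delta W\le d$, so
$$\bar a(0)=-\delta+\varepsilon d/W\le-(1-d\varepsilon)\delta.$$
For $i\ge1$,
$$\bar a(i)=\varepsilon(\delta W+d-i)\,\nu_B(i)\le2d\varepsilon\,\nu_B(i),\qquad\delta=\delta Wb_i\,\nu_B(i)\le\omega\,\nu_B(i).\qquad∎$$

### 3.4 A specific game family

**Game family description 1.** Fix $m=d+1$, a profile $(K_1,\dots,K_s)$, and $\varepsilon\in(0,1/2]$. The family *guess-the-block* has classes $F_v$, each identified with its own copy of $\{1,\dots,K_v\}$.

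Start with $\omega_1=\varepsilon$ and $U_1=0$. For $v=1,\dots,s$, apply Lemma 3 with $n=K_v$ and $\omega=\omega_v$ to obtain $\delta_v$ and $a_v$. Then put
$$\omega_{v+1}=\varepsilon\delta_v,\qquad U_{v+1}=U_v-(1+\varepsilon)\delta_v.$$
There is a *null* column, and a column $(v,B,j)$ for each $v$, each cut $B$ of $F_v$, and each $j\in\{1,\dots,d\}$. In a game $k\in F_{v'}$, row $i$ pays:

* $U_{v'}$ against the null column, and against $(v,B,j)$ when $v>v'$;
* $U_v+a_v(i;B,j)-\mathbf 1[i=j,\ k\notin B_j]$ against $(v,B,j)$ when $v\le v'$. If $v<v'$, then $k\notin B_j$ automatically.

*Hidden from player 1:* the game $k$, including its class.

Every game $k\in F_{v'}$ has value $U_{v'}$. The null column shows that the value is no higher. The strategy $x^k$ earns at least $U_{v'}$ against columns with $v=v'$, by (b). Against columns with $v<v'$, property (a) shows that it earns at least $U_v-\delta_v-\omega_{v'}\ge U_{v+1}\ge U_{v'}$. Against all other columns it earns exactly $U_{v'}$.

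Since $\delta_{v+1}\le\varepsilon\delta_v$,
$$0\le U_v-U_{v'}\le\frac{1+\varepsilon}{1-\varepsilon}\,\delta_v\le(1+4\varepsilon)\delta_v\le3\delta_v\qquad(v\le v').\tag{5}$$
All payoffs therefore lie in $[-1-3\varepsilon,\,2\varepsilon]$. Rescaling them to $[0,1]$ divides losses by $1+5\varepsilon$.

Put $\rho=\frac1{m-1}+\frac1{m^2}<1$ and
$$C'_m=\frac{1-\rho}{h(\rho)}=(1+o(1))\frac m{\ln m}.$$

**Theorem 4.** $\displaystyle L_m(K_1,\dots,K_s)\ \ge\ \sum_{v<s}G_{m-2}(K_v)+C'_m\ln_+(K_s/m^2).$

**Proof.** Take $0<\eta<1/K$ and $0<\varepsilon<\eta/(2d+4)$. Suppose a strategy has finite loss $l$ on *guess-the-block*, before rescaling. Draw the true game from a prior that gives mass $\eta$ to each game outside $F_s$ and spreads the rest uniformly over $F_s$.

*The opponent.* Player 2 proceeds in phases $v=1,\dots,s$. In phase $v$ he keeps a set $S$, initially $F_v$. In each round he chooses a cut $B$ with $|S\cap B_i|\le\lceil|S|/d\rceil$ for all $i$. He then plays $(v,B,j)$ with $j\sim\nu_B$.

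A round is a *test* if player 1's row equals $j$. A test is a *hit* if the true game is in $B_j$, and a *miss* otherwise. The payoff shows which occurred.

* In a phase $v<s$, a miss removes $B_j$ from $S$, and the next phase begins when $S$ is empty. After a hit, player 2 settles on the null column.
* In phase $s$, a miss removes $B_j$ from $S$, and a hit replaces $S$ by $S\cap B_j$. Player 2 settles on the null column as soon as $|S|\le m^2$.

There are at most $K$ hits, since each hit either ends the phases or strictly shrinks $S$. Player 2 uses only public information. Hence the posterior in phase $v$ is the prior conditioned on $S\cup F_{v+1}\cup\dots\cup F_s$.

*The loss in one round of phase $v$.* By (5) and (c), a row $i\ge1$ has expected loss in game $k$ equal to
$$V_k-U_v-\bar a_v(i)+\nu_B(i)\mathbf 1[k\notin B_i]\ \ge\ \nu_B(i)\big(\mathbf 1[k\notin B_i]-\varepsilon'\big),$$
where $\varepsilon'=(2d+3)\varepsilon<1$. Row 0 has expected loss at least
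$$V_k-U_v+(1-d\varepsilon)\delta_v\ \ge\ \delta_v\big(\mathbf 1[k\in F_v]-(d+4)\varepsilon\big).$$
The posterior mass of $F_v$ is at least $\eta$. So the posterior expected loss of row 0 is at least $\zeta=\delta_s(\eta-(d+4)\varepsilon)>0$.

Let $M$ be the total number of misses. Let $R$ be the number of uses of row 0 before player 2 settles. Summing over rounds and letting the horizon grow gives
$$l\ \ge\ (1-\varepsilon')\,EM-\varepsilon'K+\zeta\,ER.\tag{6}$$
In particular, $EM$ and $ER$ are finite. Each use of a row $i\ge1$ before settling is a test with probability bounded away from zero. Hence player 2 settles almost surely.

*Counting misses.* Condition on the true game lying in $F_s$, which has probability at least $1-K\eta$. In each phase $v<s$, misses then empty the set $S$.

Suppose $|S|=n$, and put $r=\lceil n/d\rceil$. A miss removes at most $r$ games. Since $n-r+1\ge(r-1)(d-1)+1$, each of the last $r$ terms of the sum $G_{d-1}(n)$ is at most $1/r$. So a miss lowers $G_{d-1}(|S|)$ by at most 1, and phase $v$ contains at least $G_{m-2}(K_v)$ misses.

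In phase $s$ the posterior is uniform on $S$, and each test hits with some probability $\pi\le\rho$. The test lowers $\ln|S|$ by $h(\pi)$ in expectation. By concavity, $h(\pi)/(1-\pi)$ is increasing, so the probability of a miss is $1-\pi\ge C'_mh(\pi)$. Over the phase, $\ln|S|$ falls by at least $\ln_+(K_s/m^2)$. Therefore
$$EM\ge(1-K\eta)\Big(\sum_{v<s}G_{m-2}(K_v)+C'_m\ln_+(K_s/m^2)\Big).$$
Insert this in (6) and rescale the payoffs. Then let $\varepsilon\to0$, followed by $\eta\to0$. ∎

### 3.5 The optimal loss

**Theorem 5.** *Let $m\ge3$ and*
$$\Lambda=\sum_{v<s}G_m(K_v)+\min\Big\{K_s-1,\ \frac{m\ln K_s}{\ln m}\Big\}.$$
*Then $L_m(K_1,\dots,K_s)=\Theta(\Lambda)$, with absolute constants. Moreover, as $m\to\infty$, uniformly over profiles,*
$$(1-o(1))\,\Lambda-2m\ \le\ L_m(K_1,\dots,K_s)\ \le\ (1+o(1))\,\Lambda.$$
*In particular, the worst-case loss for $K\ge m$ games with one value is $\Theta(m\ln K/\ln m)$. For $K$ games with $s\ge2$ distinct values it is $\Theta\big(sm\ln(1+K/(sm))\big)$.*

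**Proof.** The displayed bounds and the bound $O(\Lambda)$ follow from Theorems 3 and 4 and from (1).

For $\Omega(\Lambda)$, it suffices to match the two terms of $\Lambda$ separately. Theorem 4 matches the sum. It also matches the minimum when $K_s\ge m^3$.

If $K_s<m^3$, put $n=\min\{K_s,m\}$, so that the minimum is at most $4.5(n-1)$. Take $n$ games with one column, where game $k$ pays $1/2$ in row $k$ and 0 elsewhere. Under the uniform prior, the good row has not been found after $t$ rounds with probability at least $1-t/n$. The loss is therefore at least $\frac12\sum_{t=1}^n(1-t/n)=(n-1)/4$. Complete the profile with copies of these games and with constant games of higher values.

For $s=1$ and $K\ge m$, the stated order follows from $m/\ln m\le K/\ln K$. For $s\ge2$, the upper bound follows from Theorem 3, (1), and concavity of the logarithm. For the lower bound, apply Theorem 4 with $K_s=1$ and the other classes nearly equal in size, so that each has at least $K/(2s)$ games. ∎

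Thus a family of $n\ge m^2$ games with one value costs at most order $m\ln n/\ln m$. Adding a single game of lower value can raise this to order $m\ln n$.

## 4. BL-WoLF-learnability with a common value

We now ask for the loss of an individual family, and we allow stochastic payoffs. All games are assumed to have the same value $V$. Four of the five families of Conitzer and Sandholm have this property.

### 4.1 Definition

Let
$$D_{ij}(k,g)=1-\int\sqrt{f_k(y\mid i,j)\,f_g(y\mid i,j)}$$
be the squared Hellinger distance between two games at an entry. For deterministic payoffs, it is the indicator that the entries differ.

**Definition 3.** The *noise level* $\kappa(F)$ is the least $\kappa\ge0$ such that $|u_k(i,j)-u_g(i,j)|\le\kappa D_{ij}(k,g)$ for all $k,g,i,j$.

The *price of information* $\gamma(F)$ is the infimum of the $c\ge0$ with the following property. For every distribution $p$ on $F$, there is a mixed strategy $x$ such that
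$$V-\sum_ix_iu_k(i,j)\ \le\ c\sum_ix_i\sum_gp(g)D_{ij}(k,g)\qquad\text{for all }k,j.\tag{7}$$

The noise level is finite for every finite family, and is at most 1 for deterministic payoffs. Condition (7) is the ratio condition of the epoch lemma, with information in place of the probability of a learning event. It is a relative of the offset decision-estimation coefficient (Foster et al., 2021; Appel & Kosoy, 2025).

### 4.2 A characterization

**Theorem 6.** *Every family of $K$ games with a common value satisfies*
$$\frac{\gamma}{24}-2\kappa\ \le\ L(F)\ \le\ \gamma\ln K\qquad\text{and}\qquad\gamma\le\kappa m.$$

The statement resembles the bounds of Hegedüs (1995) on query learning in terms of the extended teaching dimension. The upper bound uses the familiar square-root likelihood weights (T. Zhang, 2006). The main point is the lower bound, which must hold even though player 1 may offset losses with gains.

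**Proof.** For a distribution $p$ on games and a distribution $\mu$ on pairs $(k,j)$ with column marginal $\nu$, write
$$r_i=V-E_\mu u_k(i,j),\qquad q_i(g)=E_\mu D_{ij}(k,g),\qquad q_i=\sum_gp(g)q_i(g).$$
By Theorem 1, (7) is solvable for $p$ exactly when every $\mu$ has a row with $r_i\le cq_i$. By the definition of $\kappa$,
$$V-E_{j\sim\nu}u_g(i,j)\ \ge\ r_i-\kappa q_i(g).\tag{8}$$

*The bound $\gamma\le\kappa m$.* Some part $S_i$ of a $\nu$-partition has $p(S_i)\ge1/m$. For $g\in S_i$ the left side of (8) is nonpositive, so $r_i\le\kappa q_i(g)$. Averaging over $S_i$ with weights $p$ gives $r_i\le\kappa mq_i$.

*The upper bound.* Fix $c>\gamma$. Let $i_t,j_t,y_t$ be the actions and payoff in round $t$, and let
$$p_t(g)\ \propto\ \prod_{\tau<t}\sqrt{f_g(y_\tau\mid i_\tau,j_\tau)}.$$
In round $t$, player 1 solves the linear inequalities (7) for $p_t$ and plays the solution.

In game $k$, put $\Phi_k=c\ln(1/p_t(k))$. This is nonnegative and starts at $c\ln K$. Given actions $(i,j)$, the inequality $\ln z\le z-1$ bounds its expected change by
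$$c\,E_{y\sim f_k}\ln\sum_gp_t(g)\sqrt{\frac{f_g(y\mid i,j)}{f_k(y\mid i,j)}}\ \le\ -c\sum_gp_t(g)D_{ij}(k,g).$$
Lemma 1 now gives loss at most $c\ln K$.

*The lower bound.* We may assume $\gamma>0$. Fix $0<c<\gamma$, and choose $p$ and $\mu$ with $r_i>cq_i$ for every row. In particular, every $r_i$ is positive. Fix any learning strategy, extended arbitrarily to impossible histories.

Draw the true game $g$ from $p$. In each round, player 2 privately draws a fresh pair $(k_t,j_t)\sim\mu$ and plays $j_t$. He tracks
$$Z_1=1,\qquad Z_{t+1}=Z_t\sqrt{\frac{f_g(y_t\mid i_t,j_t)}{f_{k_t}(y_t\mid i_t,j_t)}},$$
where a zero denominator gives $\infty$. Once $Z_t>2$, he freezes it and settles.

We compare this with a *reference process*, whose expectation we denote by $\tilde E$. There, player 2 never settles, and $y_t$ is drawn from game $k_t$. The variable $Z_t$ is defined and frozen as before. In the reference process, $g$ is independent of the play.

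On the event $Z_t\le2$, the real law of $g$ and the first $t-1$ rounds has density $Z_t^2$ with respect to the reference law. Put $Y_t=Z_t\mathbf 1[Z_t\le2]$. By (8), the real expected loss over $N$ rounds is at least
$$\tilde E\sum_{t\le N}Y_t^2\,r_{i_t}\ -\ \kappa\,\tilde E\sum_{t\le N}Y_t^2\,q_{i_t}(g).\tag{9}$$

Condition on $g$, the past, and $i_t$. In the reference process, $Z_{t+1}$ has conditional mean $Z_t-Y_tq_{i_t}(g)$ and conditional second moment at most $Z_t^2$. This has two consequences.

* Telescoping the means gives $\tilde E\sum_tY_tq_{i_t}(g)\le1$. Since $Y_t\le2$, the subtracted term in (9) is at most $2\kappa$.
* The conditional expected increase of $(Z_t-1)^2$ is at most $2Y_tq_{i_t}(g)\le4q_{i_t}(g)$.

Let $R_t=\sum_{\tau\le t}r_{i_\tau}$. For $b\in[0,c/4]$, let $\sigma=\sigma(b)$ be the round with $R_{\sigma-1}\le b<R_\sigma$. It is bounded, because $\min_ir_i>0$. The event $t<\sigma$ is determined by $i_1,\dots,i_t$. Using the independence of $g$,
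$$\tilde E(Z_\sigma-1)^2\ \le\ 4\tilde E\sum_{t<\sigma}q_{i_t}(g)\ =\ 4\tilde E\sum_{t<\sigma}q_{i_t}\ \le\ \frac{4b}c.$$
Since $Y_\sigma\ge1-|Z_\sigma-1|$, Jensen's inequality gives $\tilde EY_\sigma^2\ge(1-2\sqrt{b/c})^2$.

Take $N$ with $N\min_ir_i>c/4$. The first term of (9) is then at least
$$\int_0^{c/4}\tilde E\,Y^2_{\sigma(b)}\,db\ \ge\ \int_0^{c/4}\big(1-2\sqrt{b/c}\big)^2db\ =\ \frac c{24}.$$
So some game $g$ has expected loss at least $c/24-2\kappa$. Let $c\uparrow\gamma$. ∎

The lower bound can have the right order for arbitrarily large $K$. Take $m$ games with one column, where game $k$ pays 1 in row $k$ and 0 elsewhere. Then $L(F)\le m-1$, while uniform $p$ and $\mu$ show that $\gamma\ge m/2$.

### 4.3 A specific game family

The upper bounds of Theorem 6 can also have the right order. In particular, the saving of a factor $\ln m$ in Theorem 2 disappears when payoffs are noisy.

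**Game family description 2.** Fix $m=d+1\ge3$, $K$, and $\Delta\in(0,1/4]$. Apply Lemma 3 with $n=K$ and $\varepsilon=\omega=1/(40d)$. In the family *noisy-guess-the-block*, every payoff is 0 or 1. In game $k$, row $i$ has mean
$$\tfrac12+\Delta\big(a(i;B,j)-\mathbf 1[i=j,\ k\notin B_j]\big)$$
against column $(B,j)$. There are also two null columns, in which every mean is $1/2$.

*Hidden from player 1:* the game $k$.

**Theorem 7.** *Let $m\ge3$, $\kappa_0\ge8$ and $K\ge36m^2$. With $\Delta=2/\kappa_0$, the family noisy-guess-the-block has a common value, has noise level at most $\kappa_0$, and satisfies*
$$L(F)\ \ge\ \frac{\kappa_0\,m\ln K}{270}\ \ge\ \frac{\gamma(F)\ln K}{270}.$$

**Proof.** By (b) and the null columns, every game has value $1/2$. Where two games differ, their payoffs are Bernoulli variables whose means lie in $[1/4,3/4]$ and differ by $\Delta$. For such a pair, $D\ge\Delta^2/2$ and $\mathrm{KL}\le6\Delta^2$. Thus $\kappa(F)\le\kappa_0$, and Theorem 6 gives the second inequality.

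For the first, suppose a strategy has finite loss $l$. Draw the game uniformly. Player 2 tracks the posterior $p$ given the public history and plays as follows.

* If some game has mass $q>1/(2d)$, he uses his choice of null column to announce whether the first such game is the true one. If it is, he settles on a null column.
* Otherwise, he cuts where the cumulative mass first reaches $1/d,2/d,\dots$, so that $p(B_i)\le3/(2d)\le3/4$ for all $i$. He plays $(B,j)$ with $j\sim\nu_B$.

Consider a round of the second kind. By (c), row 0 has positive expected loss, and it reveals nothing. A row $i\ge1$ has expected loss at least
$$\Delta\nu_B(i)\big(1-p(B_i)-2d\varepsilon\big)\ \ge\ \Delta\nu_B(i)/5.$$
Its payoff law depends on the game only when $j=i$. Mutual information is at most the average relative entropy to any fixed law. Taking that law to be the one for games outside $B_i$, the expected decrease of $H(p)$ is at most
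$$\nu_B(i)\,p(B_i)\cdot6\Delta^2\ \le\ 9\Delta^2\nu_B(i)/d.$$
So in these rounds, the expected decrease of $H(p)$ is at most $45\Delta/d$ times the expected loss.

Rounds of the second kind have expected loss bounded away from zero, and all other rounds have expected loss zero. There are at most $K$ announcements. Since $l$ is finite, player 2 settles almost surely.

Let $\Psi=H(p)-\ln(2d)$ before he settles, and $\Psi=0$ afterwards. An announcement lowers $\Psi$ in expectation by
$$h(q)-q\ln(2d)\ \le\ -(1-q)\ln(1-q)\ \le\ q.$$
Here $q$ is the probability of settling in that round, so these terms have total expectation at most 1. Since $\Psi$ is bounded and eventually zero,
$$\ln\frac K{2d}\ \le\ \frac{45\Delta}d\,l+1.$$
Finally, $2ed\le6m\le\sqrt K$ and $d\ge2m/3$. Hence $l\ge\frac{d\ln K}{90\Delta}\ge\frac{\kappa_0m\ln K}{270}$. ∎

## 5. Conclusions and future research

For finite families with deterministic payoffs, we determined the worst-case BL-WoLF loss up to an absolute constant factor, and found the leading constant for large $m$. Each class above the lowest costs about $G_m(K_v)$ to rule out. The lowest class, when large, costs about $m\ln K_s/\ln m$ to learn.

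For families with a common value, we proved an approximate converse to the ratio condition of the central lemma. A strategy that solves one linear program per round has loss $O\big((L(F)+\kappa)\ln K\big)$ on every such family. This answers the characterization question of Conitzer and Sandholm, to that accuracy, for the nonguaranteed notion on finite families with a common value.

Several cases remain open. We have no family-by-family characterization when the values differ, and the lower bound of Theorem 6 is informative only when $\gamma>48\kappa$. Our worst-case constructions need at least three rows and use payoffs on many scales, so families with two rows or with coarse payoffs may be cheaper to learn. Characterizations for the guaranteed and approximate notions also remain to be found.
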